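\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Windows, Widths, and a Sharp Enomoto Theorem for Predictive States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictive states of a process with observations in $\R^d$ are approximated by
conditioning on a window of depth $n$ and width $\delta$ around the observed
past. The generalized Enomoto theorem of Loomis and Crutchfield asserts that such
approximations converge however $n\to\infty$ and $\delta\to0$. We show that this
is false, and replace it with an exact threshold. Let $T_n$ be nondecreasing and
unbounded. Windows of width $\theta^{T_n}$ recover every integrable function
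under every probability measure, for almost every $\theta\in(0,1)$, if and only
if $\inf_n T_n/2^{dn}>0$. When this condition holds there is a weak-type maximal
inequality, uniform over all measures. When it fails, the approximate predictions
of a stationary mixing Markov chain can oscillate between $0$ and $1$ almost
surely.
\end{abstract}

\maketitle

\section{Introduction}

One way to forecast a system is to find the occasions on which it behaved as it
is behaving now, and to record what came next. Computational mechanics develops
this idea into a theory of structure \cite{CY,SC}. Its basic object is the
\emph{predictive state}: the distribution of the future, given the entire past.

For a finite alphabet, similar behavior can mean exact agreement of the last $n$
symbols, and the resulting forecasts converge by the martingale theorem.
Real-valued observations need not repeat, so one asks instead for agreement
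within a tolerance $\delta$. This defines a \emph{window} centered on the
observed past. Windows are a standard device in nonparametric forecasting
\cite{BBGO}, and Loomis and Crutchfield based their general theory of predictive
states on them \cite{LC}. Their main theorem states that window averages recover
Radon--Nikodym derivatives under every probability measure, with no constraint
linking depth to width.

That statement is too strong. We show that every prescribed schedule of widths
fails for some stationary, mixing, first-order Markov chain. Convergence for all
measures can nonetheless be restored by giving the schedule one free parameter
and excluding a null set of its values. The widths must then shrink doubly
exponentially in the depth. We find the exact rate, and prove convergence at the
critical rate itself.

After stating the results, we bound the range of widths at which a window of
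fixed depth can mislead. We then pass to growing depth, which yields the
differentiation theorem and an explicit formula for the predictive states of any
process. We end with the Markov chains that show the rate to be optimal.

\section{Assumptions and preliminaries}

\subsection{Processes and windows}

Fix $d\ge1$ and let $\Omega=(\R^d)^{\N}$. All measures are nonnegative and Borel,
$\|\nu\|$ is the total mass of $\nu$, and $|\cdot|$ is the maximum norm. The
\emph{window} of depth $n$ and width $\delta$ at $x\in\Omega$ is
\[
 V_{n,\delta}(x)=\{y\in\Omega:\ |y_j-x_j|<\delta,\ j=1,\dots,n\}.
\]
For a probability measure $\mu$ on $\Omega$, a function $f\in L^1(\mu)$, and
$V=V_{n,\delta}(x)$, put
\[
 A_{n,\delta}f(x)=\frac1{\mu(V)}\int_V f\,d\mu,\qquad
 \osc_{n,\delta}f(x)=\frac1{\mu(V)}\int_V|f(y)-f(x)|\,d\mu(y).
\]
Both are defined at every point of the support of $\mu$, and
$|A_{n,\delta}f-f|\le\osc_{n,\delta}f$.

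A process $(X_t)_{t\in\Z}$ in $\R^d$ has a past $x=(X_0,X_{-1},\dots)\in\Omega$,
whose law we call $\mu$, and a future $(X_1,X_2,\dots)\in\Omega$. The predictive
state $\epsilon[x]$ is a regular conditional law of the future given the past.
Its window approximation $\eta_{n,\delta}[x]$ is the law of the future given that
the past lies in $V_{n,\delta}(x)$. For bounded measurable $\varphi$, therefore,
\begin{equation}\label{eq:eta}
 \int\varphi\,d\eta_{n,\delta}[x]=A_{n,\delta}f_\varphi(x),
 \qquad f_\varphi(y):=\int\varphi\,d\epsilon[y].
\end{equation}
Our positive results need neither stationarity nor bounded observations.

\subsection{Scales}

We measure sets of widths in \emph{octaves}, using
$d\lambda=d\delta/(\delta\log2)$. Thus $\lambda$ is Lebesgue measure in the
variable $s$ defined by $\delta=2^{-s}$.

A window of depth $n$ is a cylinder over an open cube $B(x,\delta)\subset\R^D$,
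where $D=dn$. For a measure $\sigma$ on $\R^D$ we abbreviate
$\sigma(B(x,\delta))$ to $\sigma(x,\delta)$. This function is lower
semicontinuous, hence Borel, and it is left-continuous in $\delta$. Statements
about cubes apply to windows by taking marginals. The letter $C$ denotes absolute
constants, which may change from line to line.

\section{Predictive states}

\subsection{Convergence of windows: Overview}

At a fixed depth, cube averages converge almost everywhere under every finite
measure, by Besicovitch's covering method \cite{Bes}. The associated maximal
inequality has constant $2^D$, and no smaller constant works for all measures
\cite{Ald}. So this theory gives no uniform control as the depth grows.

In infinite dimensions, Jessen differentiated integrals along \emph{nets}, that
is, nested partitions \cite{Jes}. By martingale convergence nets work for every
measure, and they underlie universal estimators of predictive distributions
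\cite{MYG}. Centered neighborhoods are not the cells of a partition, and are more
delicate. Enomoto studied them for Haar measure on the infinite torus \cite{Eno},
following a negative result of Dieudonn\'e \cite{Die}; see Ref.~\cite{Kos} for
recent work on the torus. For balls in Hilbert space, Preiss showed that
differentiation can fail under a Gaussian measure \cite{Pre}, and Ti\v{s}er gave
sufficient conditions for it to hold \cite{Tis}. Recent preprints characterize
the Gaussian measures that differentiate $L^p$, $p>1$ \cite{WYZ,Wan}. These
positive results on centered neighborhoods all concern special measures.

The closest earlier work is Ref.~\cite{LC}. Its Theorem~2 asserts that
$A_{n,\delta}f\to f$ almost everywhere, for every $\mu$, as $n\to\infty$ and
$\delta\to0$. Its Corollary~1 deduces convergence of $\eta_{n,\delta(n)}$ for
every schedule $\delta(n)\to0$. The argument finds, for each depth, a width below
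which the finite-dimensional approximation is accurate. Its last step then uses
the width found at one depth for all greater depths, which is not justified.
Without that step one obtains convergence only along widths that depend on $\mu$
and $f$ in an uncontrolled way.

Our main result supplies explicit widths that depend on neither, and determines
how small they must be.

\begin{theorem}[Sharp Enomoto theorem]\label{thm:main}
Let $0<T_1\le T_2\le\cdots$ tend to infinity, and let
$\delta_\theta(n)=\theta^{T_n}$ for $0<\theta<1$.
\begin{enumerate}
\item[(i)] Suppose $\inf_nT_n/2^{dn}>0$. Let $\mu$ be any probability measure on
$\Omega$ and let $f\in L^1(\mu)$. Then for Lebesgue-almost every $\theta$ and
$\mu$-almost every $x$,
\[
 \osc_{n,\delta_\theta(n)}f(x)\to0,\qquad\text{and so}\qquad
 A_{n,\delta_\theta(n)}f(x)\to f(x).
\]
\item[(ii)] Suppose $\inf_nT_n/2^{dn}=0$. Then there are a stationary mixing
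first-order Markov chain in $[0,1]^d$, and an open set $U$ of futures depending
only on $X_1$, such that for almost every $\theta$ and almost every past $x$,
\begin{equation}\label{eq:diverge}
 \liminf_{n\to\infty}\eta_{n,\delta_\theta(n)}[x](U)=0,\qquad
 \limsup_{n\to\infty}\eta_{n,\delta_\theta(n)}[x](U)=1.
\end{equation}
Moreover, $\eta_{n,\delta_\theta(n)}[x]$ has no limit in distribution, and the
conclusion of (i) fails for an indicator function $f$.
\end{enumerate}
\end{theorem}

For scalar observations, then, the widths $\theta^{2^n}$ work for every measure
and almost every $\theta$. The widths $\theta^{T_n}$ with $T_n=o(2^n)$ do not.
For predictive states we obtain the following.

\begin{corollary}\label{cor:pred}
Suppose $\inf_nT_n/2^{dn}>0$. For every process in $\R^d$, almost every $\theta$,
and almost every past $x$, we have $\eta_{n,\delta_\theta(n)}[x]\to\epsilon[x]$
in distribution. Consequently, for almost every past,
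\begin{equation}\label{eq:formula}
 \epsilon[x]=\lim_{n\to\infty}\int_0^1\eta_{n,\delta_\theta(n)}[x]\,d\theta
 \quad\text{in distribution.}
\end{equation}
If $\inf_nT_n/2^{dn}=0$, then Eq.~\eqref{eq:formula} fails on a set of pasts of
positive measure for the chain in Theorem~\ref{thm:main}(ii).
\end{corollary}

Equation~\eqref{eq:formula} has no exceptional parameter. Without the average
over $\theta$, exceptions are unavoidable however fast the widths shrink.

\begin{theorem}[No single schedule is universal]\label{thm:single}
For every sequence of positive numbers $\delta(n)\to0$, there are a stationary
mixing first-order Markov chain in $[0,1]^d$ and an open set $U$, depending only
on $X_1$, such that Eq.~\eqref{eq:diverge} holds for almost every past with
$\delta(n)$ in place of $\delta_\theta(n)$.
\end{theorem}

In particular, Theorem~2 and Corollary~1 of Ref.~\cite{LC} are false as stated.
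Our examples do not concern Haar measure, which is Enomoto's setting.

The next two subsections prove the positive statements. The negative ones are
proved in Sec.~\ref{sec:examples}.

\subsection{An exceptional-scale principle}

Fix a finite measure $\sigma$ on $\R^D$. For another finite measure $\nu$, let
\[
 W(\nu)=\{(x,\delta):\ \nu(x,\delta)>\sigma(x,\delta)\},\qquad
 W_x(\nu)=\{\delta>0:\ (x,\delta)\in W(\nu)\}.
\]
Think of $\nu$ as an error of small total mass. Then $W_x(\nu)$ is the set of
widths at which the error dominates the cube centered at $x$.

\begin{theorem}[Exceptional-scale principle]\label{thm:scale}
For all $D\ge1$, all finite measures $\sigma,\nu$ on $\R^D$, and all $L>0$,
\[
 \int\min\{L,\lambda(W_x(\nu))\}\,d\sigma(x)\le\bigl(4L+C\,2^D\bigr)\|\nu\|.
\]
\end{theorem}

Taking $L=2^D$ gives $\sigma\{x:\lambda(W_x(\nu))\ge2^D\}\le C\|\nu\|$. In words,
once each point may discard $2^D$ octaves, the maximal inequality has a constant
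independent of both the dimension and the measure. Any additional unbounded
factor in $2^D$ would lose the critical case of Theorem~\ref{thm:main}.

The proof uses three lemmas. The first is classical (see Ref.~\cite{Ald}), and we
include its short proof.

\begin{lemma}[Covering]\label{lem:cover}
The set $S=\{x:W_x(\nu)\ne\emptyset\}$ satisfies $\sigma(S)\le2^D\|\nu\|$.
Also, for every $R>0$,
\begin{equation}\label{eq:ratio}
 \int\frac{\nu(x,2R)}{\sigma(x,R)}\,d\sigma(x)\le4^D\|\nu\|.
\end{equation}
\end{lemma}

\begin{proof}
By left-continuity, rational widths suffice in the definition of $S$. By monotone
convergence we may then restrict to finitely many widths and to $x$ in a bounded
set. Assign to each $x\in S$ one of these widths that lies in $W_x(\nu)$. Select
cubes $B(x_i,\delta_i)$ successively, each time taking an uncovered point of $S$
with the largest assigned width. Distinct centers satisfy
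$|x_i-x_j|\ge\max(\delta_i,\delta_j)$, so the selection stops with $S$ covered.

Suppose two selected cubes contain $y$, and $x_i-y$ and $x_j-y$ lie in the same
closed orthant. Then
$|x_i-x_j|\le\max(|x_i-y|,|x_j-y|)<\max(\delta_i,\delta_j)$, a contradiction.
So each $y$ lies in at most $2^D$ selected cubes, and
$\sigma(S)\le\sum_i\nu(x_i,\delta_i)\le2^D\|\nu\|$.

For Eq.~\eqref{eq:ratio}, cover $B(y,2R)$ by $4^D$ half-open cubes $Q$ of side
$R$. Since $Q\subset B(x,R)$ for $x\in Q$, we get
$\int_{B(y,2R)}\sigma(x,R)^{-1}d\sigma(x)\le4^D$. Now integrate against
$d\nu(y)$.
\end{proof}

The second lemma says that a dominated cube is seldom surrounded by a thin shell
of large mass.

\begin{lemma}[Thin shells]\label{lem:shell}
Let $R,w>0$ and $K>1$. The set of $(x,\delta)\in W(\nu)$ with $R\le\delta<2R$ and
$\sigma(x,\delta+w)\ge K\sigma(x,\delta)$ has $(\sigma\otimes\lambda)$-measure at
most
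\[
 C\,\frac wR\,2^D\Bigl(1+\frac D{\log K}\Bigr)\|\nu\|.
\]
\end{lemma}

\begin{proof}
Fix $x$ in the support of $\sigma$ and put $q(x)=\nu(x,2R)/\sigma(x,R)$. The
section of our set at $x$ is empty unless $x\in S$. If it contains
$\delta_1<\dots<\delta_N$ with successive gaps at least $w$, then
\[
 K^{N-1}\sigma(x,R)\le\sigma(x,\delta_N)<\nu(x,2R).
\]
Hence $N\le1+\log q(x)/\log K$. For a family with $N$ maximal, the section lies
within distance $w$ of the $\delta_i$, so its $\lambda$-measure is at most
$CNw/R$. Since $\log q\le D+2^{-D}q$, this is at most
\[
 C\,\frac wR\left[\Bigl(1+\frac D{\log K}\Bigr)1_S(x)
 +\frac{2^{-D}q(x)}{\log K}\right].
\]
Integrate, using both parts of Lemma~\ref{lem:cover}.
\end{proof}

The third lemma lets each unit of $\nu$ claim $K$ units of $\sigma$, nearer mass
first. The idea comes from the stable allocations of Hoffman, Holroyd, and Peres
\cite{HHP}. Below, $\nu_k$ is the part of $\nu$ served in the round with range
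$2^k$, and $\sigma'$ is the part of $\sigma$ that is never claimed.

\begin{lemma}[Allocation]\label{lem:alloc}
Let $K>0$ and $k_0\in\Z$. There are measures $\nu_k$, $k\in\Z$, vanishing for
$k<k_0$ and with $\sum_k\nu_k\le\nu$, and a measure $\sigma'\le\sigma$ with
$\|\sigma-\sigma'\|\le K\|\nu\|$, such that:
\begin{enumerate}
\item[(a)] $K\sum_{k\le m}\nu_k(x,\delta)\le\sigma(x,\delta+2^m)$ for all $x$,
$\delta$, and $m\in\Z$;
\item[(b)] for $\sigma'$-almost every $x$, all $m\ge k_0$, and all
$\delta\le2^m$, we have $\nu(x,\delta)=\sum_{k\le m}\nu_k(x,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep remainders $\nu^*$ and $\sigma^*$, initially $\nu$ and $\sigma$. In round
$k=k_0,k_0+1,\dots$, enumerate the pairs $(Q,Q')$ of open cubes with rational
vertices such that $|y-z|<2^k$ on $Q\times Q'$. For each pair in turn, let
$a=\min\{K\nu^*(Q),\sigma^*(Q')\}$. If $a>0$, remove from $\nu^*$ the multiple of
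$\nu^*|_Q$ of mass $a/K$, and remove from $\sigma^*$ the multiple of
$\sigma^*|_{Q'}$ of mass $a$. Let $\nu_k$ be the sum of the pieces of $\nu$
removed in round $k$, and let $\sigma'$ be what remains of $\sigma$ after all
rounds. The mass bounds are immediate.

If a piece of $\nu$ removed by round $m$ charges $B(x,\delta)$, then its partner
is carried by $B(x,\delta+2^m)$ and has $K$ times its mass. Summing over pieces
gives (a).

Once $(Q,Q')$ has been processed, $\nu^*(Q)\sigma^*(Q')=0$, and this persists.
The products $Q\times Q'$ of round $m$ cover $\{(y,z):|y-z|<2^m\}$. So after that
round $\nu^*(z,2^m)=0$ for $\sigma^*$-almost every $z$. Since
$\sigma'\le\sigma^*$, this gives (b).
\end{proof}

We now apply the allocation twice. A large $K$ controls short ranges of scales
with the exact factor $2^D$. A constant $K$ then reduces the full range to short
ranges.

\begin{proof}[Proof (Exceptional-scale principle)]
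Let $I_m=[2^{m-1},2^m)$.

\emph{Step 1: Mass allocated at much smaller scales.}
Apply Lemma~\ref{lem:alloc} with $K\ge4$. For an integer $\ell\ge0$, let $F_\ell$
be the set of $(x,\delta)\in W(\nu)$ such that $\delta\in I_m$ for some
$m\ge k_0$ and
\[
 \sum_{m-\ell<k\le m}\nu_k(x,\delta)\le\tfrac14\sigma(x,\delta).
\]
We claim that
\begin{equation}\label{eq:far}
 (\sigma'\otimes\lambda)(F_\ell)\le
 C\,2^{D-\ell/2}\Bigl(1+\frac D{\log K}\Bigr)\|\nu\|.
\end{equation}
Put $\gamma_j=2^{-j/2}/16$, so that $\sum_{j\ge0}\gamma_j<1/4$. Take
$(x,\delta)\in F_\ell$ with $\delta\in I_m$ and with $x$ satisfying (b). Then
$\sum_{j\ge\ell}\nu_{m-j}(x,\delta)>\frac34\sigma(x,\delta)$. There is therefore
a least $j\ge\ell$ with $\nu_{m-j}(x,\delta)>\gamma_j\sigma(x,\delta)$, and by
minimality $\sum_{k\le m-j}\nu_k(x,\delta)\ge\frac12\sigma(x,\delta)$. Using (a),
we obtain
\[
 (x,\delta)\in W(\nu_{m-j}/\gamma_j),\qquad
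 \sigma(x,\delta+2^{m-j})\ge\tfrac K2\,\sigma(x,\delta).
\]
Apply Lemma~\ref{lem:shell} with $R=2^{m-1}$ and $w=2^{m-j}$, noting that
$\log(K/2)\ge\frac12\log K$ and $\sigma'\le\sigma$. The pairs with given $m$ and
$j$ have measure at most $C\,2^{D-j/2}(1+D/\log K)\|\nu_{m-j}\|$. Summing over
$m$ and $j\ge\ell$ proves Eq.~\eqref{eq:far}.

\emph{Step 2: A short range of scales.}
Let $I$ be an interval with $\lambda(I)\le2D$. Use Step~1 with $\ell=0$, with
$K=4\cdot2^{D/2}$, and with $k_0$ so small that $I\subset[2^{k_0-1},\infty)$.
Then $D/\log K\le C$, and $F_0$ contains $W(\nu)\cap(\R^D\times I)$. The claimed
mass $\sigma-\sigma'$ contributes at most $2DK\|\nu\|\le C\,2^D\|\nu\|$. So for
every finite measure $\nu$,
\begin{equation}\label{eq:short}
 (\sigma\otimes\lambda)\bigl(W(\nu)\cap(\R^D\times I)\bigr)\le C\,2^D\|\nu\|.
\end{equation}

\emph{Step 3: All scales.}
Use Step~1 afresh with $K=4$, $\ell=2D$, and arbitrary $k_0$. Then
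$(\sigma'\otimes\lambda)(F_\ell)\le CD\|\nu\|$. For $b\in\Z$ let
\[
 \rho_b=4\sum_{(b-1)\ell<k\le(b+1)\ell}\nu_k,
 \qquad\text{so that}\qquad\sum_b\|\rho_b\|\le8\|\nu\|.
\]
Suppose $(x,\delta)\in W(\nu)\setminus F_\ell$ and $\delta\in I_m$, where
$m\ge k_0$ and $b\ell<m\le(b+1)\ell$. Then $(x,\delta)\in W(\rho_b)$. For fixed
$b$ these widths lie in an interval of $2D$ octaves, so Eq.~\eqref{eq:short}
applies to $\rho_b$. Summing over $b$ gives
\[
 \int\lambda\bigl(W_x(\nu)\cap[2^{k_0},\infty)\bigr)\,d\sigma'(x)
 \le C\,2^D\|\nu\|.
\]
After the integrand is truncated at $L$, the measure $\sigma-\sigma'$ contributes
at most $4L\|\nu\|$. The resulting bound on the $\sigma$-integral is independent
of $k_0$, and we let $k_0\to-\infty$ by monotone convergence.
\end{proof}

\subsection{Random nets and the sharp Enomoto theorem}

We next treat all depths at once.

\begin{theorem}[Maximal inequality]\label{thm:max}
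Let $c>0$ and let $(T_n)$ be nondecreasing with $T_n\ge c\,2^{dn}$. Write
$V_n^t(x)=V_{n,2^{-tT_n}}(x)$. For all finite measures $\mu,\nu$ on $\Omega$ and
all $\alpha>0$,
\[
 \int_1^2\mu\bigl\{x:\ \nu(V_n^t(x))>\alpha\,\mu(V_n^t(x))
 \text{ for some }n\bigr\}\,dt\le\frac{C_c}{\alpha}\|\nu\|,
\]
where $C_c$ depends only on $c$.
\end{theorem}

The strategy is to compare windows with a randomly shifted dyadic net. Random
grids were used for nondoubling measures by Nazarov, Treil, and Volberg
\cite{NTV}. Naor and Tao used random martingales to localize maximal inequalities
under a microdoubling hypothesis \cite{NT}. We have no such hypothesis. Instead,
Theorem~\ref{thm:scale} charges the disagreement between windows and nets to the
increments of a martingale's energy, and these increments can be summed over the
depths.

\begin{proof}[Proof (Maximal inequality)]
Rescaling $\nu$, assume $\alpha=1$. Let $\sigma=\mu+\nu$ and
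$g=d\nu/d\sigma\in[0,1]$. Since $\mu\le\sigma$, it suffices to bound the
$(\sigma\otimes dt)$-measure of the union of the sets
\[
 M_n=\{(x,t)\in\Omega\times[1,2]:\ 2\nu(V_n^t(x))>\sigma(V_n^t(x))\}.
\]
If $T_n<8dn$, then $dn$ is bounded in terms of $c$. By Lemma~\ref{lem:cover},
all such depths together contribute at most $C_c\|\nu\|$. From now on we consider
only depths with $T_n\ge8dn$.

\emph{Step 1: The net.}
Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1)^d$. For
integers $k\ge0$, partition $\Omega$ according to the coordinatewise integer
parts $\lfloor2^k(x_j-\omega_j)\rfloor$, $j\le n$. Call this partition
$\mathcal P_{n,k}$. It is refined when $n$ or $k$ increases. Let $g_{n,k}$ equal
the $\sigma$-average of $g$ on each cell, and zero on null cells. Define the
energy
\[
 e(n,k)=\int g_{n,k}^2\,d\sigma\le\|\nu\|.
\]
It is nondecreasing in both variables, and
$\int(g_{n,k'}-g_{n,k})^2d\sigma=e(n,k')-e(n,k)$ for $k\le k'$.

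\emph{Step 2: Five alternatives.}
Fix $n$ and put $D=dn$, $\ell=2D$, $s=tT_n$, $\delta=2^{-s}$, and
$V=V_{n,\delta}(x)$. Let $b$ be the integer with $b\ell<s\le(b+1)\ell$, and set
\[
 k^-=(b-1)\ell,\qquad k^+=(b+2)\ell,\qquad g^\pm=g_{n,k^\pm},\qquad
 V^+=V_{n,\delta+2^{-k^+}}(x).
\]
Since $T_n\ge4\ell$, we have
\begin{equation}\label{eq:levels}
 T_n/2\le k^-\le\lfloor s\rfloor\le k^+\le5T_n/2.
\end{equation}
If $(x,t)\in M_n$, then for every $\omega$ at least one of the following holds:
\begin{enumerate}
\item[(A)] $V$ is not contained in one cell of $\mathcal P_{n,k^-}$;
\item[(B)] $\sigma(V^+)\ge\frac98\sigma(V)$;
\item[(C)] $64\int_V(g^+-g^-)^2d\sigma>\sigma(V)$;
\item[(D)] $|g^-(x)-g_{n,\lfloor s\rfloor}(x)|>\frac18$;
\item[(E)] $g_{n,\lfloor s\rfloor}(x)>\frac18$.
\end{enumerate}
To see this, let $Q$ be the union of the cells of $\mathcal P_{n,k^+}$ that meet
$V$. Then $V\subset Q\subset V^+$, so
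\[
 \nu(V)\le\int_Qg^+d\sigma\le\int_Vg^+d\sigma+\sigma(V^+)-\sigma(V).
\]
Suppose all five alternatives fail. The failure of (B) and (C), with the
Cauchy--Schwarz inequality, gives $\nu(V)\le\int_Vg^-d\sigma+\frac14\sigma(V)$.
The failure of (A), (D), and (E) makes $g^-$ constant on $V$ and at most
$\frac14$ there. So $\nu(V)\le\frac12\sigma(V)$, contrary to $(x,t)\in M_n$.

We estimate the part of $M_n$ on which each alternative holds, using the measure
$\sigma\otimes dt\otimes d\omega$.

\emph{Step 3: Alternatives (A), (B), and (E).}
For fixed $(x,t)$, each of the $D$ sides of $V$ contains a point of the coarse
grid with probability at most $2\delta\,2^{k^-}\le2\cdot4^{-D}$. The set $M_n$
does not depend on $\omega$, and by Lemma~\ref{lem:cover} its measure is at most
$2^{D+1}\|\nu\|$. So (A) contributes at most $4D\,2^{-D}\|\nu\|$.

For (B), split the range of $s$ into at most $T_n+2$ octaves $(m,m+1]$,
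$m\in\Z$. On each, apply Lemma~\ref{lem:shell} to $2\nu$ with $K=9/8$,
$R=2^{-m-1}$, and $w=2^{-k^+}\le4^{-D}R$. Since $dt=ds/T_n$, the contribution is
at most $CD\,2^{-D}\|\nu\|$. The bounds for (A) and (B) sum over $n$ to at most
$C\|\nu\|$.

For fixed $t$ and $\omega$, the functions $g_{n,\lfloor tT_n\rfloor}$ form a
nonnegative martingale in $n$, because $T_n$ is nondecreasing. By Doob's
inequality, the union over all $n$ of the events (E) has measure at most
$8\|\nu\|$.

\emph{Step 4: Alternatives (C) and (D).}
Fix $\omega$, $n$, and $b$. The corresponding values of $s$ lie in an interval of
length $\ell$. Apply Theorem~\ref{thm:scale}, with $L=\ell$, to the measure
$64(g^+-g^-)^2\sigma$. It bounds the $(\sigma\otimes ds)$-measure of (C) on this
interval by
\[
 C\,2^D\bigl(e(n,k^+)-e(n,k^-)\bigr).
\]
Chebyshev's inequality gives the same bound for (D), as $\ell\le2^D$.

Group the depths into the finite sets $G_j=\{n:2^j\le T_n<2^{j+1}\}$, $j\ge3$.
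For $n\in G_j$ put
\[
 \Delta_n=e(n,2^{j+3})-e(n,2^{j-1}).
\]
As $b$ varies, the intervals $(k^-,k^+]$ overlap at most three times. By
Eq.~\eqref{eq:levels} they lie in $[2^{j-1},2^{j+3}]$. So at depth $n$, (C) and
(D) have $(\sigma\otimes dt)$-measure at most $C\,2^{dn}\Delta_n/T_n$.

It remains to sum over $n$. Every $n\in G_j$ has $2^{dn}\le2^{j+1}/c$, so a
geometric series gives $\sum_{n\in G_j}2^{dn}/T_n\le4/c$. For each nonempty
$G_j$, let $n_j\in G_j$ maximize $\Delta_n$. If $j'\ge j+4$, then $n_{j'}>n_j$,
and hence
\[
 e(n_j,2^{j+3})\le e(n_{j'},2^{j'-1}).
\]
Within a residue class of $j$ modulo $4$, the numbers $\Delta_{n_j}$ are thus the
lengths of nonoverlapping subintervals of $[0,\|\nu\|]$. Therefore
\[
 \sum_n\frac{2^{dn}}{T_n}\Delta_n\le\frac4c\sum_j\Delta_{n_j}
 \le\frac{16}c\|\nu\|.
\]
This holds for every $\omega$, and with Step~3 it proves the theorem.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main}(i))]
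Write $\theta=2^{-t}$ and first take $t\in[1,2]$. Bounded Lipschitz functions $h$
of finitely many coordinates are dense in $L^1(\mu)$, and
\begin{equation}\label{eq:approx}
 \osc_{n,\delta}f\le A_{n,\delta}|f-h|+\osc_{n,\delta}h+|f-h|.
\end{equation}
The middle term tends to zero uniformly as $n\to\infty$ and $\delta\to0$. Apply
Theorem~\ref{thm:max} with $\nu=|f-h|\mu$ to the first term, and Markov's
inequality to the last. The set of $(x,t)$ with
$\limsup_n\osc_{n,\delta_\theta(n)}f(x)>2\alpha$ then has measure at most
$(C_c+1)\|f-h\|_1/\alpha$. As $h$ is arbitrary, this set is null for every
$\alpha>0$. Replacing $T_n$ by $2^jT_n$, $j\in\Z$, covers all $t>0$, and Fubini's
theorem finishes the proof.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:pred}, convergence)]
Convergence in distribution on the Polish space $\Omega$ is determined by
countably many bounded continuous functions $\varphi$. Apply
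Theorem~\ref{thm:main}(i) to each $f_\varphi$ in Eq.~\eqref{eq:eta}. This gives
the first assertion. By Fubini's theorem, for almost every $x$ the convergence
holds for almost every $\theta$. Bounded convergence then gives
Eq.~\eqref{eq:formula}.
\end{proof}

\subsection{Remarks on convergence}

Reference~\cite{LC} lets depth and width vary independently. There is an optimal
statement in that setting too, which involves no schedule.

\begin{corollary}[Exceptional widths]\label{cor:widths}
For every probability measure $\mu$ on $\Omega$, every $f\in L^1(\mu)$, and every
$\alpha>0$,
\[
 2^{-dn}\,\lambda\{\delta<1:\ \osc_{n,\delta}f(x)>\alpha\}\longrightarrow0
 \quad\text{in $\mu$-probability as }n\to\infty.
\]
Conversely, if $0<b_n=o(2^{dn})$, there are a stationary mixing Markov chain and
an indicator $f$ such that, for almost every past,
$\lambda\{\delta<1:|A_{n,\delta}f(x)-f(x)|>\frac12\}\ge b_n$ for infinitely many
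$n$.
\end{corollary}

\begin{proof}[Proof (Upper bound)]
Take $h$ as in Eq.~\eqref{eq:approx} and put $\nu=(3/\alpha)|f-h|\mu$. There is a
$\delta_0\in(0,1)$ with $\osc_{n,\delta}h\le\alpha/3$ for all $\delta<\delta_0$
and all large $n$. Outside a set of measure at most $\|\nu\|$ we have
$|f-h|(x)\le\alpha/3$. For such $x$, every exceptional $\delta<\delta_0$ satisfies
$\nu(V_{n,\delta}(x))>\mu(V_{n,\delta}(x))$. For $\beta>0$,
Theorem~\ref{thm:scale} shows that these widths occupy at least $\beta2^{dn}$
octaves with probability at most $(4+C/\beta)\|\nu\|$. Finally,
$2^{-dn}\lambda([\delta_0,1))\to0$, and $\|\nu\|$ can be made arbitrarily small.
\end{proof}

These results carry over to the Hilbert spaces of Ref.~\cite{LC}. For a compact
observation set, convergence in distribution implies convergence in the norm
defined by any continuous positive-definite kernel. So the convergence in
Corollary~\ref{cor:pred} also holds in each of those norms.

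\section{Examples}\label{sec:examples}

Markov processes already show both extremes. Regular transition densities make
every schedule work, while singular transitions can force the doubly exponential
rate.

\subsection{Markov processes with bounded densities}

Consider a stationary first-order Markov chain on $[0,1]^d$ whose transition
density lies between constants $a>0$ and $a'<\infty$. Each $f_\varphi$ depends
only on the latest observation $x_1$. Conditioned on $V_{n,\delta}(x)$, the latest
observation has a density on $B(x_1,\delta)\cap[0,1]^d$ that is at most $a'/a$
times the uniform density. Lebesgue's differentiation theorem therefore gives
$\sup_n\osc_{n,\delta}f_\varphi(x)\to0$ almost everywhere as $\delta\to0$. For
these processes, predictive states are recovered along every schedule.

\subsection{Markov processes that mislead windows}

The geometric ingredient is a familiar one, a hub surrounded by spokes
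\cite{NT,Ald}. The $2^D$ points of $\{0,2\}^D$ are at mutual distance $2$, and
all are at distance $1$ from $\one=(1,\dots,1)$. A window of width $3/2$ around
any spoke contains the hub and no other spoke. If the spokes are equally likely,
a hub of mass well above $2^{-D}$ dominates all these windows. Such a hub can
still be so rare that we can afford one at each of $o(2^D)$ scales. We now
arrange this in a stationary way.

\emph{Stages.} Stage $i=1,2,\dots$ is specified by a depth $n_i$ and a finite
nonempty set $J_i$ of integers, subject to
\begin{equation}\label{eq:stage}
 |J_i|+n_i+1\le8^{-i}2^{dn_i},\qquad\min J_i>r_{i-1}.
\end{equation}
Here $r_0=1$, and $r_i$ is defined below from the data of stage $i$. Put
$p_i=2^i2^{-dn_i}$, so that $(|J_i|+n_i+1)p_i\le4^{-i}$.

\emph{Component chains.} For $k\in J_i$, write $n=n_i$ and $p=p_i$. The chain
$Z^k$ has \emph{idle} states $\{0,2\}^d$ and further states $h_0,\dots,h_{n+1}$.
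From an idle state it moves to $h_0$ with probability $p$, and otherwise to a
uniformly chosen idle state. It moves from $h_j$ to $h_{j+1}$ for $j\le n$, and
from $h_{n+1}$ to a uniformly chosen idle state. The chain is irreducible and
aperiodic. Its stationary law gives mass $\pi=p/(1+(n+2)p)\le p$ to each $h_j$
and mass $2^{-d}\pi/p$ to each idle state.

We say that the chain is \emph{ready} in state $h_n$ and \emph{fires} in state
$h_{n+1}$. It fires exactly when it was ready one step earlier. Run all the
chains independently and in equilibrium. Since $\sum_i|J_i|p_i<\infty$, almost
surely only finitely many fire at each time $t$. Let $S_t\in\{0,1\}$ be the
parity of their number.

\emph{Observations.} Set $X_t=\sum_{m\ge1}17^{-m}\xi_m(t)$, with digits
$\xi_m(t)\in\{0,1,2,4\}^d$ defined as follows.
\begin{itemize}
\item The first digit is $S_t\one$.
\item For $k\in J_i$, digit $k$ equals $Z^k_t$ if that state is idle. It equals
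$\one$ in the states $h_1,\dots,h_{n_i}$, and $4\cdot\one$ in the states $h_0$
and $h_{n_i+1}$.
\item A finite block of positions $\max J_i+1,\dots,r_i$ records
$(Z_t^k)_{k\in J_i}$ through a fixed injective code with digits $0$ and $\one$.
This defines $r_i$.
\item All other digits are zero.
\end{itemize}
If the digit sequences of $z$ and $z'$ first differ at position $m$, then
\begin{equation}\label{eq:digits}
 \bigl|\,17^m|z-z'|-|\xi_m-\xi'_m|\,\bigr|\le\sum_{j\ge1}4\cdot17^{-j}=\tfrac14.
\end{equation}
So $X_t\in[0,1/4]^d$ determines its digits, and hence the states of all the
chains. An independent product of stationary mixing Markov chains is stationary,
mixing, and Markov. Therefore $(X_t)$ has these properties too.

Let $U$ be the event that the first coordinate of $X_1$ exceeds $1/34$. That
coordinate is at most $1/68$ if $S_1=0$, and at least $1/17$ if $S_1=1$. So $1_U$
agrees with a bounded continuous function on the support of the future. Moreover,
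\[
 f(x):=\epsilon[x](U)\in\{0,1\}
\]
is the parity of the number of chains that are ready at time $0$, and
$\eta_{n,\delta}[x](U)=A_{n,\delta}f(x)$.

Call $\delta$ a \emph{trap of stage $i$} if $\frac43\le17^k\delta\le\frac53$ for
some $k\in J_i$.

\begin{lemma}[Accurate and reversed predictions]\label{lem:trap}
Let $i\ge1$.
\begin{enumerate}
\item[(a)] If $5\cdot17^{-\min J_{i+1}}\le\delta\le\frac34\,17^{-r_i}$, then
$\int|A_{n,\delta}f-f|\,d\mu\le4^{-i}$ for every $n$.
\item[(b)] If $\delta$ is a trap of stage $i$, then
$\int\bigl(1-|A_{n_i,\delta}f-f|\bigr)\,d\mu\le4\cdot2^{-i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $x$ from $\mu$, and then $y$ from $\mu$ conditioned on the window at $x$.
Since $f$ is an indicator, $\int|A_{n,\delta}f-f|\,d\mu=\Pr(f(y)\ne f(x))$.

(a) By Eq.~\eqref{eq:digits}, $y\in V_{n,\delta}(x)$ exactly when the digits up
to position $r_i$ agree at all $n$ times. These windows are the cells of a
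partition, so $y$ has law $\mu$. Also, $x$ and $y$ have the same states at time
$0$ in stages $1,\dots,i$. Thus $f(y)\ne f(x)$ requires a chain of a later stage
to be ready at time $0$ in $x$ or in $y$. This has probability at most
$2\sum_{j>i}4^{-j}\le4^{-i}$.

(b) Let $k\in J_i$ correspond to the trap, and write $n=n_i$ and $p=p_i$. By
Eq.~\eqref{eq:digits}, $y\in V_{n,\delta}(x)$ exactly when, at all $n$ times,
the digits before position $k$ agree and the $k$th digits are at distance at
most $1$.

Let $H$ be the event that chain $k$ of $x$ is idle at all $n$ times. Its
complement has probability at most $(n+2)\pi+(n-1)p\le2\cdot4^{-i}$. On $H$, the
condition on digit $k$ says that at each time chain $k$ of $y$ is either in the
same idle state as that of $x$, or in one of $h_1,\dots,h_n$. Passing between
these two kinds of state requires a visit to $h_0$ or $h_{n+1}$. So exactly two
paths are allowed: the path of $x$, and $h_1h_2\cdots h_n$. Their probabilities
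are, respectively,
\begin{equation}\label{eq:paths}
 \frac\pi p(1-p)^{n-1}2^{-dn}\le2^{-i}\pi\qquad\text{and}\qquad\pi.
\end{equation}

Let $\Gamma$ be the array of digits before position $k$ at the $n$ times, with
the parity digit computed without chain $k$. Let $f'$ be $f$ computed without
chain $k$. Both depend only on the other chains. Chain $k$ does not fire on
either allowed path, so on $H$, up to null sets,
\[
 V_{n,\delta}(x)=\{\Gamma=\Gamma(x)\}\cap
 \{\text{chain $k$ follows an allowed path}\}.
\]
By independence, we may therefore sample chain $k$ of $y$ and its other chains
separately. By Eq.~\eqref{eq:paths}, chain $k$ of $y$ follows $h_1\cdots h_n$
with probability at least $1-2^{-i}$. In that case it is ready at time $0$, so
$f(y)=1-f'(y)$, whereas $f(x)=f'(x)$.

The other chains of $y$ are sampled conditionally on $\Gamma=\Gamma(x)$. If this
resampling is performed for every $x$, whether or not $H$ occurs, it preserves
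their joint law. It also preserves the states at time $0$ in stages
$1,\dots,i-1$, which $\Gamma$ records. As in (a),
\[
 \Pr\bigl(H\text{ and }f'(y)\ne f'(x)\bigr)\le2\sum_{j\ge i}4^{-j}
 =\tfrac83\,4^{-i}.
\]
Altogether,
$\Pr(f(y)=f(x))\le2\cdot4^{-i}+2^{-i}+\frac83\,4^{-i}\le4\cdot2^{-i}$.
\end{proof}

Both bounds are summable in $i$. Suppose a deterministic schedule meets the range
in (a) for infinitely many $i$, and that $\delta(n_i)$ is a trap of stage $i$ for
infinitely many $i$. Then almost surely $|A_{n,\delta(n)}f-f|$ tends to $0$ along
one subsequence and to $1$ along another. As $f$ is an indicator, this gives
Eq.~\eqref{eq:diverge}. It also excludes convergence in distribution, by the
continuity of $1_U$ on the support. It remains to choose the stages.

\subsection{Sharpness of the threshold}

\begin{proof}[Proof (Theorem~\ref{thm:main}(ii))]
Here $\liminf_nT_n2^{-dn}=0$ and $T_n\to\infty$. Put $n_0=0$. Given the stages
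before $i$, choose $m_i>n_{i-1}$ with $T_{m_i}/i\ge r_{i-1}+1$. Then choose
$n_i>m_i$ such that $T_{n_i}/i\ge iT_{m_i}+2$ and
$iT_{n_i}+n_i+3\le8^{-i}2^{dn_i}$. The set
\[
 J_i=\Z\cap[\,T_{n_i}/i,\ iT_{n_i}+1\,]
\]
satisfies Eq.~\eqref{eq:stage}.

Write $\theta=17^{-t}$, and take $i\ge2$ so large that $1/i\le t\le i$. Then
\[
 17^{2-\min J_i}\le\delta_\theta(m_i)\le17^{-r_{i-1}-1},
\]
so Lemma~\ref{lem:trap}(a) applies with index $i-1$. Also
$\lceil tT_{n_i}\rceil\in J_i$, so $\delta_\theta(n_i)$ is a trap of stage $i$
whenever
\[
 \lceil tT_{n_i}\rceil-tT_{n_i}\in[\log_{17}\tfrac43,\ \log_{17}\tfrac53].
\]
We use the metric theorem of Weyl and Koksma: if real numbers $a_i$ satisfy
$\inf_{i\ne j}|a_i-a_j|>0$, then $(ta_i)$ is uniformly distributed modulo $1$ for
almost every $t$ \cite[Ch.~1, Sec.~4]{KN}. It applies because
$T_{n_{i+1}}\ge T_{n_i}+2$. Hence, for almost every $\theta$, the stages at which
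$\delta_\theta(n_i)$ is a trap have density $\log_{17}(5/4)>0$. In particular
there are infinitely many.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:pred}, necessity)]
Use the same chain, and let $u_i$ be the Lebesgue measure of the set of $\theta$
for which $\delta_\theta(n_i)$ is a trap of stage $i$. By bounded convergence,
the Ces\`aro means of $u_i$ tend to $\log_{17}(5/4)$. For fixed $x$, the errors
$A_{n,\delta}f(x)-f(x)$ all have the same sign, because $f(x)\in\{0,1\}$. So
Lemma~\ref{lem:trap}(b) gives
\[
 \int\Bigl|\int_0^1\eta_{n_i,\delta_\theta(n_i)}[x](U)\,d\theta
 -\epsilon[x](U)\Bigr|\,d\mu(x)\ge(1-4\cdot2^{-i})\,u_i.
\]
The right side does not tend to zero. The left side would, if
Eq.~\eqref{eq:formula} held almost everywhere.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:single})]
Along some infinite set $N$ of depths, $\log_{17}\delta(n)$ converges modulo $1$.
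So there are $\kappa\in(0,1]$ and integers $k(n)\to\infty$ with
$17^{k(n)}\delta(n)/\kappa\to3/2$ along $N$.

Given the stages before $i$, choose $m_i>n_{i-1}$ with
$\delta(m_i)/\kappa\le\frac34\,17^{-r_{i-1}}$. Then take $n_i>m_i$ in $N$ and put
$J_i=\{k(n_i)\}$. For $n_i$ large enough, Eq.~\eqref{eq:stage} holds, the width
$\delta(n_i)/\kappa$ is a trap of stage $i$, and
$5\cdot17^{-k(n_i)}\le\delta(m_i)/\kappa$. Thus Eq.~\eqref{eq:diverge} holds for
$(X_t)$ along $\delta(n)/\kappa$. It therefore holds for $(\kappa X_t)$ and
$\kappa U$ along $\delta(n)$.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:widths}, lower bound)]
Let $J_i$ consist of the $\lceil8b_{n_i}\rceil$ integers following $r_{i-1}$,
with $n_i>n_{i-1}$ large enough for Eq.~\eqref{eq:stage}. The traps of stage $i$
lie below $1$ and occupy $|J_i|\log_2(5/4)\ge2b_{n_i}$ octaves. By
Lemma~\ref{lem:trap}(b), the expected $\lambda$-fraction of them at which
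$|A_{n_i,\delta}f-f|\le\frac12$ is at most $8\cdot2^{-i}$. By Markov's inequality
and the Borel--Cantelli lemma, almost surely this fraction is below $\frac12$ for
all large $i$.
\end{proof}

\section{Concluding remarks}

Centered windows do determine the predictive states of every process in $\R^d$,
provided that depth and width are coupled. Among the schedules $\theta^{T_n}$
with $T_n$ nondecreasing, the exact requirement is that $T_n$ be at least a
constant multiple of $2^{dn}$, the number of corners of a window. Assuming
stationarity, mixing, or the Markov property does not lower it.

This has a practical consequence for reconstruction. Doubly exponentially narrow
windows will usually contain very little data. Using wider centered windows calls
for some regularity of the process, as in the first example. Nested partitions
need no such assumption and may be refined arbitrarily slowly.

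Two questions remain open here. One is which regularity conditions, weaker than
two-sided density bounds, permit polynomially shrinking widths. The other is the
threshold for smooth weights such as Gaussian kernels, for which the covering
argument by orthants is unavailable.

\end{document}
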